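# Approximate Modularity on the Bases of a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on the bases of a matroid with $n$ elements is approximately modular if, whenever two bases trade elements to form two new bases, the sum of their values changes by at most one. We study how far such a function can be, in additive error, from a sum of element weights.

We show that the distance is $O(\log^{10} n)$ for every matroid. For strongly base orderable matroids the bound improves to $O(\log n)$, and partition matroids show that this is tight. In particular, the constant bound of Kalton and Roberts for the Boolean cube does not extend to matroids.

The general bound follows from an approximate, parallel form of White's exchange conjecture: any two distributions on bases with the same marginals can be brought within total variation distance $\eta$ by $O(\log^9 n\cdot\log(n/\eta))$ rounds of pairwise exchanges. The main ingredient is that every matroid satisfies a fractional form of strong base orderability, up to a factor $O(\log^2 n)$. Our upper bounds are existential.

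## I. Introduction

Let $\mathcal B$ be the family of bases of a matroid, and identify sets with their indicator vectors. If $f:\mathcal B\to\mathbb R$ is a sum of element weights, then

$$f(A)+f(B)=f(C)+f(D)\qquad\text{whenever } A+B=C+D. \tag{1}$$

In this paper we ask what remains true when (1) holds only up to an additive error.

Chierichetti, Das, Dasgupta, and Kumar [6] considered this question for functions defined on all subsets of a ground set. Up to a factor of two in the error, theirs is the case of a matroid whose bases pick one element from each of several disjoint pairs. They proved an $O(\log n)$ bound on the distance to modularity and conjectured it to be optimal. As Feige, Feldman, and Talgam-Cohen [10] pointed out, an earlier theorem of Kalton and Roberts [13] gives a constant.

These proofs evaluate $f$ on unions, intersections, and pieces of sets. An objective function, however, is often defined only on feasible solutions, such as the spanning trees of a graph, and then none of these operations is available. One can move between bases by swapping one element at a time, but this pays a unit of error per swap, and two bases can be $\Omega(n)$ swaps apart. The question is whether the exchange structure of an arbitrary matroid prevents these errors from accumulating.

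**Our contributions:** Our main result is that on every matroid with $n$ elements, a function that satisfies (1) up to a unit error is $O(\log^{10}n)$-close to a modular function (Section IV). We know of no earlier sublinear bound for general matroids. The result extends to independent sets and to integer polymatroids with polynomially bounded coordinates.

For strongly base orderable matroids, which include transversal matroids and gammoids, we obtain $O(\log n)$ (Section III). We also prove an $\Omega(\log n)$ lower bound for partition matroids (Section V). Thus the logarithmic order conjectured in [6] is the correct one for this larger class. For general matroids we do not determine the power of the logarithm, and we give no efficient algorithm for finding the approximation.

The main result comes from a statement about matroids alone. Take a population of bases, pair up its members, let each pair trade elements, and call this a *round*. Rounds preserve the frequency of every element. We show that these frequencies are essentially the only obstruction: two distributions with the same frequencies can be made nearly identical in polylogarithmically many rounds (Theorem 7).

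The proof keeps the plan of the striped networks of [6]. Both populations are split repeatedly, with the same marginals on both sides, until almost all marginals are close to 0 or 1. On the cube, union and intersection provide the splits. For matroids we need two new tools. The first says that any two bases admit a random bijection along which all swaps can be made simultaneously, if each is made only to the fractional extent $1/O(\log^2 n)$ (Theorem 9). A loss of $\Omega(\sqrt{\log n})$ is unavoidable here. This tool turns the available splits into flows in a graph. The second is a lemma on circulations, which finds a large split available to both populations (Lemma 12).

**Related work:** The Kalton–Roberts constants have been improved several times; see [10], [12]. The one-sided, submodular version of the problem is studied in [7]. Brudnyi and Kalton [4] proved that an approximately affine continuous function on an $n$-dimensional convex body is $O(\log n)$-close to an affine one. Their theorem needs a function on the whole body, whereas ours is given only on the vertices of the base polytope. Our lower bound discretizes the entropy example that they use and attribute to Ribe.

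White [21] conjectured, in several versions, that two lists of bases with the same sum can be transformed into each other by exchanges between pairs. Lasoń and Michałek [16] proved this for strongly base orderable matroids, and up to saturation for all matroids. Lasoń [15] proved it for lists that are long enough in terms of the rank; see [9] for recent work. These results concern exact reachability. Theorem 7 allows distributions and a small error, so it does not settle the exact question. In return it gives polylogarithmic depth, which is what a stability bound needs.

Other relaxations of strong base orderability were proposed by Bérczi and Schwarcz [3]. Matchings that are thin with respect to the cuts of a graph appear in [1]; ours are thin with respect to a rank function. Lemma 12 builds on the localization of electrical flows, discovered by Schild, Rao, and Srivastava [19].

## II. Preliminaries

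Throughout, $n\ge2$ and $\mathcal B$ is the family of bases of a matroid on $[n]$ with rank function $\mathrm{rk}$. An *exchange* is a quadruple $(A,B,C,D)$ of bases with $A+B=C+D$. Any number of elements may be traded in one exchange.

**Definition 1** (Approximate modularity). *A function $f:\mathcal B\to\mathbb R$ is* modular *if $f(B)=w_0+\sum_{e\in B}w_e$ for some reals $w_0,\dots,w_n$. It is* $\epsilon$-approximately modular *if every exchange satisfies*
$$|f(A)+f(B)-f(C)-f(D)|\le\epsilon.$$

By scaling we take $\epsilon=1$ and omit it. Functions $f,g$ are $\gamma$*-close* if $|f(B)-g(B)|\le\gamma$ for all $B$. The *marginals* of a distribution $\nu$ on $\mathcal B$ are the vector $E_{B\sim\nu}[B]$.

**Definition 2** (Round). *A distribution $\nu'$ is obtained from $\nu$ by a* round *if there is a random exchange $(A,B,C,D)$ such that $\nu$ is the average of the laws of $A$ and $B$, and $\nu'$ is the average of the laws of $C$ and $D$.*

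A round changes the expectation of an approximately modular function by at most $1/2$.

Let $P$ be the convex hull of $\mathcal B$, and write $y(S)=\sum_{e\in S}y_e$. We use three classical facts, due to Edmonds (see [20]).

- **(F1)** $P=\{y: y(S)\le \mathrm{rk}(S)\text{ for all }S,\ y([n])=\mathrm{rk}([n])\}$.
- **(F2)** For an integer $m\ge0$, every integer point of $mP$ is a sum of $m$ bases.
- **(F3)** If $P',P''$ are base polytopes of matroids on $[n]$, $m',m''\ge0$ are integers, and $z',z''\in\mathbb Z^n$, then all vertices of $(z'+m'P')\cap(z''+m''P'')$ are integral.

Since $\mathbf 1-P$ is the base polytope of the dual matroid, (F3) applies to $P\cap(A+B-P)$.

The next lemma is one direction of [6, Lemma 10], which holds on any family of sets.

**Lemma 3.** *Let $f$ be at distance $M>0$ from modularity. After a closest modular function is subtracted from $f$, we have $|f|\le M$, and there are distributions $\nu^+,\nu^-$ with the same marginals, supported on $\{f=M\}$ and $\{f=-M\}$ respectively.*

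*Proof:* Otherwise the convex hulls of these two families are disjoint, so some modular function is positive on the first and negative on the second. Subtracting a small multiple of it decreases $\max|f|$, a contradiction. ∎

**Notation:** We write $\lg=\log_2$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. For a weighted graph $G$, $\mathrm{cut}_G(S)$ is the total weight of the edges with exactly one end in $S$. A bijection between disjoint sets is regarded as a matching with unit weights.

A *flow* is an antisymmetric function $\phi$ on ordered pairs of adjacent vertices. Its *divergence* at $v$ is $\sum_{v'}\phi(v,v')$. It is *feasible* if $|\phi|$ is at most the weight on each edge, and it is a *circulation* if its divergence vanishes. When convenient, we orient the edges and regard a flow as a vector indexed by them.

## III. An $O(\log n)$ bound for strongly base orderable matroids

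A matroid is *strongly base orderable* if any two bases $A,B$ admit a bijection $\pi:A\setminus B\to B\setminus A$ such that $A\cap B$, together with any choice of one element from each pair $\{a,\pi(a)\}$, is a base. We treat this case first because it shows what the general proof has to replace.

**Theorem 4.** *On a strongly base orderable matroid, every approximately modular function is $\lg(8n)$-close to a modular function.*

The two-coloring in the following lemma is due to Davies and McDiarmid [8]; it is also used in [16].

**Lemma 5.** *In the setting of Theorem 4, if $k=2^h$ and two lists of $k$ bases satisfy $\sum_iA_i=\sum_iB_i$, then $|\sum_if(A_i)-\sum_if(B_i)|\le kh$.*

*Proof:* The case $h=0$ is trivial. Call an occurrence of an element in a list a *token*. Since the sums agree, we can identify the tokens of the two lists, element by element.

Group each list into pairs of bases. Within a pair, match the two tokens of each common element to each other, and match the other tokens by $\pi$. This gives one perfect matching of the tokens for each list. The union of two perfect matchings is bipartite, so we can color the tokens red and blue with every matching edge bichromatic.

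Within each pair of bases, the red tokens form a base and so do the blue ones. These $k$ exchanges cost at most $k$ in total. The two red lists have the same sum, as do the two blue lists. By induction, the difference is at most $k+2\cdot\frac k2(h-1)=kh$. ∎

*Proof of Theorem 4:* Take $M$ and $\nu^\pm$ from Lemma 3, with marginals $x$. Since $\dim P<n$, Carathéodory's theorem lets us assume that each support has at most $n$ bases. Let $k$ be a power of two with $4n\le k<8n$.

For each sign, list $\lfloor k\nu^\pm(B)\rfloor$ copies of each base $B$. The list has length $k-m^\pm$ with $m^\pm\le n$, and its sum $z^\pm$ satisfies $kx\in z^\pm+m^\pm P$. By (F3), these two polytopes share an integer point. By (F2), we can therefore complete the lists to length $k$ so that their sums agree.

The total of $f$ is at least $(k-2n)M$ on the first list and at most $-(k-2n)M$ on the second. Lemma 5 gives $kM\le2(k-2n)M\le k\lg k$. ∎

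## IV. A polylogarithmic bound for all matroids

In this section we prove our main results.

**Theorem 6.** *On every matroid with $n$ elements, every approximately modular function is $O(\log^{10}n)$-close to a modular function.*

**Theorem 7.** *Let $\nu^+,\nu^-$ be distributions on the bases of a matroid with $n$ elements that have the same marginals, and let $0<\eta\le1/2$. One can apply $O(\log^9n\cdot\log(n/\eta))$ rounds to each so that the resulting distributions are at total variation distance at most $\eta$.*

*Proof of Theorem 6 from Theorem 7:* Take $M$ and $\nu^\pm$ from Lemma 3, and apply Theorem 7 with $\eta=1/2$. Let $h$ be the number of rounds. The two expectations of $f$ differ by $2M$ at the start, and by at most $2M\eta=M$ at the end. Each has moved by at most $h/2$, so $M\le h$. ∎

### A. Outline of the method

We measure how far the marginals are from being integral by
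$$\Phi(x)=\sum_{e}\sqrt{x_e(1-x_e)},$$
a potential familiar from the analysis of polar codes [2]. Theorem 7 will follow by iterating the next lemma.

**Lemma 8** (Common split). *There is $\lambda=\Omega(\log^{-9}n)$ with the following property. If $\nu^+,\nu^-$ both have marginals $x$, then there is a vector $\delta$ such that:*

*(i) for each $\nu\in\{\nu^+,\nu^-\}$ there is a random exchange $(A,B,C,D)$ with $A,B\sim\nu$, $E[C]=x+\delta$, and $E[D]=x-\delta$;*

*(ii) $\frac12\big(\Phi(x+\delta)+\Phi(x-\delta)\big)\le(1-\lambda)\Phi(x)$.*

The proof of Lemma 5 used a matching on each side, and then alternating signs along the cycles of their union. Section IV-B replaces the matchings by weighted graphs, and Section IV-C replaces the alternating cycles by a circulation. Section IV-D combines the two.

### B. Thin bijections

Fix bases $A,B$ and define the *slack* of a set $S$ by
$$s(S)=2\,\mathrm{rk}(S)-|A\cap S|-|B\cap S|\ \ge 0.$$
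By (F1), a bijection $\pi$ has the property required in Section III exactly when $\mathrm{cut}_\pi(S)\le s(S)$ for all $S$. We show that every matroid comes close to this.

**Theorem 9.** *There is $\alpha=O(\log^2n)$, $\alpha\geq 1$, such that any two bases $A,B$ of any matroid on $[n]$ admit a random bijection $\pi:A\setminus B\to B\setminus A$ with*
$$E[\mathrm{cut}_\pi(S)]\le\alpha\, s(S)\qquad\text{for all }S\subseteq[n].$$

The proof is by duality, so we consider a random set $S$. Let $S_1,S_2,\dots$ be independent copies of it. Let $\mathcal Z_t$ be the partition of $[n]$ into the cells of the Venn diagram of $S_1,\dots,S_t$, and put
$$u_t=\frac12\sum_{Z\in\mathcal Z_t}\big||A\cap Z|-|B\cap Z|\big|.$$
Although there can be $2^t$ cells, this imbalance grows only linearly in $t$.

**Lemma 10.** *For all $t\ge0$, $E[u_t]\le15\,t\,E[s(S)]$.*

*Proof:* We have $u_0=0$, so let $t\ge1$. We will move $A$ and $B$ a short distance into a common subfamily of $\mathcal B$, all of whose members meet each cell equally.

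Suppose $\mathcal B'\subseteq\mathcal B$ is the family of bases of a matroid, and let $T\subseteq[n]$. Write $\mathcal B'[T]$ for the members of $\mathcal B'$ that have the largest intersection with $T$. These are again the bases of a matroid, namely the direct sum of a restriction and a contraction.

Given $Y\in\mathcal B'$, extend $Y\cap T$ to a maximal independent subset of $T$ in that matroid, and then extend this to a base using elements of $Y$. We call this *pushing $Y$ towards $T$*. The result lies in $\mathcal B'[T]$. It arises from $Y$ by adding at most $\mathrm{rk}(T)-|Y\cap T|$ elements of $T$ and deleting equally many elements outside $T$. In particular, the push does not decrease $|Y\cap T'|$ for any $T'\subseteq T$ or $T'\supseteq T$.

Let $p_e=\Pr[e\in S]$ and $\sigma_A=E[\mathrm{rk}(S)]-p\cdot A$, and define $\sigma_B$ likewise. Then $\sigma_A+\sigma_B=E[s(S)]$.

*First phase.* Choose $\theta$ uniformly in $(0,1)$, independently of the $S_i$. Consider the chain of sets $L_j=\{e:p_e>(j-\theta)/t\}$ for $j\in[t]$, and let $\mathcal B_0=\mathcal B[L_1]\cdots[L_t]$. A greedy base $Y^*$ for the weights $p$ attains the rank of every set $\{e:p_e>r\}$. Hence every $Y\in\mathcal B_0$ has $|Y\cap L_j|=\mathrm{rk}(L_j)$ for all $j$.

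Push $A$ towards $L_1,\dots,L_t$ in turn, and call the result $Y_0\in\mathcal B_0$. Since the sets form a chain,
$$|A\triangle Y_0|\le2\sum_j\big(|Y^*\cap L_j|-|A\cap L_j|\big).$$
The vector $q=\frac1t\sum_jL_j$ satisfies $E[q]=p$ and $\|q-p\|_\infty\le1/t$. Also $p\cdot Y^*=E|Y^*\cap S|\le E[\mathrm{rk}(S)]$. Therefore
$$E|A\triangle Y_0|\le2t\,p\cdot(Y^*-A)\le2t\sigma_A.$$
Moreover, every $Y\in\mathcal B_0$ has $q\cdot Y\ge q\cdot A$, and so
$$p\cdot(A-Y)\le(p-q)\cdot(A-Y)\le|A\triangle Y|/t. \tag{2}$$

*Second phase.* For $i\in[t]$, let $\mathcal B_i=\mathcal B_{i-1}[S_i]$, and obtain $Y_i$ by pushing $Y_{i-1}$ towards $S_i$. The set $S_i$ is independent of $Y_{i-1}\in\mathcal B_0$. By (2),
$$E|Y_i\triangle Y_{i-1}|\le2E[\mathrm{rk}(S)]-2E[p\cdot Y_{i-1}]\le2\sigma_A+\frac2t\,E|A\triangle Y_{i-1}|.$$
Thus $E|A\triangle Y_i|\le(1+2/t)\,E|A\triangle Y_{i-1}|+2\sigma_A$, which gives
$$E|A\triangle Y_t|\le(1+2/t)^t\cdot4t\sigma_A\le30t\sigma_A.$$

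The same procedure, with the same $\theta$ and the same sets, takes $B$ to some $Y'_t\in\mathcal B_t$ with $E|B\triangle Y_t'|\le30t\sigma_B$.

For each $i\le t$, all members of $\mathcal B_t$ meet $S_i$ in the same number of elements. So a single swap between members of $\mathcal B_t$ involves two elements of the same cell. The bases of a matroid are connected by single swaps, and hence $|Y_t\cap Z|=|Y_t'\cap Z|$ for every cell $Z$. It follows that $2u_t\le|A\triangle Y_t|+|B\triangle Y'_t|$, and we take expectations. ∎

*Proof of Theorem 9:* By the minimax theorem, it suffices to find, for every random set $S$, a bijection with $E_S[\mathrm{cut}_\pi(S)]\le\alpha E[s(S)]$. There are finitely many bijections, so it is enough to obtain the bound $\alpha\sigma$ for every $\sigma>E[s(S)]$.

Let $d(e,e')$ be the probability that $S$ separates $e$ from $e'$, so that $E_S[\mathrm{cut}_\pi(S)]=\sum_ad(a,\pi(a))$. Let $\tau(e,e')$ be the first $t$ such that $S_t$ separates them, or $\infty$ if there is none.

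We build $\pi$ bottom-up, as in tree approximations of transportation cost [5]. Go through the partitions $\mathcal Z_t$ from the finest to the coarsest. In each cell, match as many still unmatched elements of $A\setminus B$ and $B\setminus A$ as possible. Then, for every $t$, exactly $u_t$ pairs of $\pi$ have $\tau\le t$.

Put $m=\lfloor1/(60\sigma)\rfloor+1$, $k=\lceil\lg n\rceil$, and $\ell=\ln(4n^2)$. Each of the following fails with probability at most $1/4$:

(a) $u_{m-1}=0$;

(b) $\sum_{j=1}^k u_{2^jm}/(2^{j-1}m)\le120k\sigma$;

(c) $d(e,e')\le(\ell+1)/\tau(e,e')$ for all $e\ne e'$.

For (a) and (b), use Lemma 10 and Markov's inequality, noting that $u_{m-1}$ is an integer. For (c), a pair with $d>0$ has $\tau>\lceil\ell/d\rceil$ with probability at most $\exp(-\ell)$, and we take a union bound.

Fix an outcome in which all three hold. By (a), every pair of $\pi$ has $\tau\ge m$. Grouping the pairs by the ranges $2^{j-1}m\le\tau<2^jm$, we get
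$$\sum_a\frac1{\tau(a,\pi(a))}\le120k\sigma+\frac n{2^km}\le(120k+60)\sigma.$$
By (c), the theorem holds with $\alpha=(\ell+1)(120k+60)$. ∎

### C. Circulations that use many edges

For a matrix $X$, let $|X|$ be its entrywise absolute value, and let $\|X\|_{\rm abs}$ be the spectral norm of $|X|$. This is a norm, and it does not increase when we pass to a submatrix.

The following was proved with the bound $O(\log^2N)$ in [19], and in this form by Gurel-Gurevich, Nachmias, and Sachdeva [11]. We include a proof in Section IV-E.

**Lemma 11** (Localization). *Consider a graph on $N$ vertices with edge resistances $\rho_i>0$. Let $W=\{(\sqrt{\rho_i}\,\phi_i)_i:\phi\text{ a circulation}\}$, and let $\Pi$ be the orthogonal projection onto $W^\perp$. Then $\|\Pi\|_{\rm abs}\le2\ln N$.*

In a graph with weights $c_i>0$, call an edge $i$ *saturable* if some feasible circulation has $\phi_i=c_i$. We show that a single circulation can use the saturable edges substantially, on average.

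**Lemma 12.** *Consider a simple weighted graph on $N\ge2$ vertices, and numbers $a_i\ge0$ that vanish on the edges that are not saturable. There is a feasible circulation $\phi$ with*
$$\sum_ia_i(\phi_i/c_i)^2\ \ge\ \frac1\beta\sum_ia_i,\qquad\text{where }\beta=O(\log^5N).$$

*Proof:* Let $V=\{(\phi_i/c_i)_i:\phi\text{ a circulation}\}$. We need a lower bound on
$$\mathrm{opt}=\max\Big\{\sum_i a_i\xi_i^2:\ \xi\in V,\ \|\xi\|_\infty\le1\Big\}.$$

*Relaxation.* As in [17], let $v$ be the maximum of $\sum_ia_iX_{ii}$ over positive semidefinite matrices $X$ with range in $V$ and all $X_{ii}\le1$. Let $\xi$ be a centered Gaussian vector whose covariance is an optimal $X$. There are at most $N^2$ edges, so
$$v=E\Big[\sum_ia_i\xi_i^2\Big]\le\mathrm{opt}\cdot E\|\xi\|_\infty^2=\mathrm{opt}\cdot O(\log N).$$
The matrix $X=0$ satisfies the constraints $X_{ii}\le1$ strictly. Lagrangian duality therefore gives numbers $b_i\ge0$ with $\sum_ib_i=v$ and
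$$\sum_ia_i\xi_i^2\le\sum_ib_i\xi_i^2\qquad\text{for all }\xi\in V. \tag{3}$$
It remains to show that (3) implies $\sum_ia_i\le O(\log^4N)\sum_ib_i$. For this we may assume that all $b_i>0$, by increasing them slightly and passing to the limit.

*The matrix $K$.* Let $I=\{i:a_i\ge2b_i\}$, and let $J$ consist of the remaining edges. Then $\sum_Ja_j\le2\sum_Jb_j$, so we only have to bound $\sum_Ia_i$, and may assume $I\neq\emptyset$. Set $\rho_i=a_i/(8c_i^2)$ on $I$ and $\rho_j=b_j/c_j^2$ on $J$. By (3), every circulation satisfies
$$\sum_I\rho_i\phi_i^2\le\frac14\sum_J\rho_j\phi_j^2 .$$
Hence the space $W$ of Lemma 11 has the form $\{(Ku,u):u\in U\}$. Here $U$ is a subspace of $\mathbb R^J$, and $K$ is an $I\times J$ matrix that vanishes on $U^\perp$ and has spectral norm at most $1/2$.

Put $z_i=\sqrt{\rho_i}\,c_i$ for all edges. Every $i\in I$ has $a_i>0$ and is thus saturable. A circulation that saturates it shows that $z_i\le\sum_{j\in J}|K_{ij}|z_j$. Consequently,
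$$\sum_Ia_i=8\sum_Iz_i^2\le8\,\|K\|_{\rm abs}^2\sum_Jb_j. \tag{4}$$

*Bounding $\|K\|_{\rm abs}$.* Multiply the resistances on $I$ by $t\in(0,1]$. The space $W$ becomes $\{(\sqrt t\,Ku,u):u\in U\}$. The $I\times J$ block of the orthogonal projection onto this space is $\sqrt t\,K(t)$, where
$$K(t)=K(\mathrm{Id}+tK^{\mathsf T}K)^{-1}=\sum_{r\ge0}(-t)^rK(K^{\mathsf T}K)^r.$$
The same block of the complementary projection is $-\sqrt t\,K(t)$. So Lemma 11 gives $\|K(t)\|_{\rm abs}\le2\ln N/\sqrt t$.

We need a bound at $t=0$, and we obtain it by extrapolation. Let $Q(t)$ be the series truncated at degree $d=\lceil\log_4N\rceil$. Comparison with the Frobenius norm shows that, for our matrices, $\|\cdot\|_{\rm abs}$ is at most $N$ times the spectral norm. Thus
$$\|K(t)-Q(t)\|_{\rm abs}\le N\sum_{r>d}2^{-2r-1}\le1.$$
With $t_0=1/(4d^2)$, we get $\|Q(t)\|_{\rm abs}\le4d\ln N+1$ on $[t_0,1]$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree at most $d$ that is bounded by 1 on $[t_0,1]$ is bounded at $0$ by
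$$\left(\frac{1+\sqrt{t_0}}{1-\sqrt{t_0}}\right)^d=\left(1+\frac2{2d-1}\right)^d<8.$$
Apply this to $Q$ composed with a norming linear functional for $Q(0)=K$. We obtain $\|K\|_{\rm abs}\le8(4d\ln N+1)=O(\log^2N)$, and (4) finishes the proof. ∎

### D. Splitting both distributions

*Proof of Lemma 8:* For bases $A,B$, let $G_{AB}$ be the graph on $[n]$ in which the weight of an edge is its probability of belonging to the bijection of Theorem 9. For a distribution $\nu$ with marginals $x$, let $G_\nu=E[G_{AB}]$, where $A,B\sim\nu$ are independent. We need two properties of this graph.

First, its cuts are large. Any bijection from $A\setminus B$ to $B\setminus A$ has at least $\big||A\cap S|-|B\cap S|\big|$ pairs separated by $S$. By Jensen's inequality in $B$,
$$\mathrm{cut}_{G_\nu}(S)\ge E\big||A\cap S|-x(S)\big|\ge\langle x(S)\rangle. \tag{5}$$

Second, its flows can be realized by exchanges. Let $\phi$ be a feasible flow in $G_\nu$ with divergence $y$. Multiply $\phi$ on each edge by the ratio of the weights in $G_{AB}$ and $G_\nu$. This gives a feasible flow in $G_{AB}$, whose divergence $y_{AB}$ satisfies $E[y_{AB}]=y$ and
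$$|y_{AB}(S)|\le\mathrm{cut}_{G_{AB}}(S)\le\alpha\big(2\,\mathrm{rk}(S)-|A\cap S|-|B\cap S|\big).$$
By (F1), both points $\frac{A+B}2\pm\frac{y_{AB}}{2\alpha}$ lie in $P$. The first of them is therefore in $P\cap(A+B-P)$. By (F3), it is the mean of a random base $C$ for which $D=A+B-C$ is also a base. Averaging over $A$ and $B$ gives a random exchange with
$$E[C]=x+\frac y{2\alpha},\qquad E[D]=x-\frac y{2\alpha}. \tag{6}$$

We now choose one vector $y$ for both distributions. Form a graph $H$ on $2n$ vertices from a copy of $G_{\nu^+}$ on vertices $e^+$ and a copy of $G_{\nu^-}$ on vertices $e^-$. Join $e^-$ to $e^+$ by a *rung* of weight $\langle x_e\rangle$, and discard all edges of weight zero.

We claim that every rung is saturable. Consider a vertex set that contains $e^+$ but not $e^-$, and let $S^+,S^-\subseteq[n]$ be its parts in the two copies. The difference $x(S^+)-x(S^-)$ is a signed sum of the $x_{e'}$ with $e'\in S^+\triangle S^-$, and $e$ is one of these elements. The triangle inequality for $\langle\cdot\rangle$ gives
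$$\langle x_e\rangle\le\langle x(S^+)\rangle+\langle x(S^-)\rangle+\sum_{e'\in(S^+\triangle S^-)\setminus\{e\}}\langle x_{e'}\rangle.$$
By (5), the right side is at most the weight of the other edges in the cut. The max-flow min-cut theorem now gives a feasible flow of value $\langle x_e\rangle$ from $e^+$ to $e^-$ that avoids the rung. This proves the claim.

Let $\psi(t)=\sqrt{t(1-t)}$. Apply Lemma 12 to $H$, with coefficient $\psi(x_e)$ on the rung of $e$ and zero on the other edges. Let $y_e$ be the flow on that rung, with $y_e=0$ if $x_e\in\{0,1\}$. By flow conservation, and after reversing the flow in one copy, $y$ is the divergence of a feasible flow in each of $G_{\nu^+}$ and $G_{\nu^-}$. So (6) proves (i) for $\delta=y/(2\alpha)$.

For (ii), note that $\psi''=-1/(4\psi^3)$ and $\psi(t)^2\le\langle t\rangle$. For $0<t<1$ and $|r|\le\langle t\rangle/2$, it follows that
$$\psi(t)-\frac{\psi(t+r)+\psi(t-r)}2\ \ge\ \frac{r^2}{8(2\langle t\rangle)^{3/2}}\ \ge\ \frac{\psi(t)}{24}\left(\frac r{\langle t\rangle}\right)^2.$$
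Take $t=x_e$ and $r=\delta_e$, and sum over the fractional coordinates. By Lemma 12 the total decrease is at least $\Phi(x)/(96\alpha^2\beta)$. Thus (ii) holds with $\lambda=1/(96\alpha^2\beta)=\Omega(\log^{-9}n)$. ∎

*Proof of Theorem 7:* We label each node $w$ of a complete binary tree of depth $h$ with two distributions $\nu_w^+,\nu_w^-$ that have common marginals $x_w$. The root receives $\nu^+,\nu^-$. At each internal node we apply Lemma 8. One child receives the two laws of $C$, and the other receives the two laws of $D$.

For either sign, the average of the distributions at one level is obtained from the average at the previous level by a round. For a uniformly random leaf $w$, part (ii) gives $E[\Phi(x_w)]\le n(1-\lambda)^h$.

Given $w$, draw $B^+\sim\nu^+_w$ and $B^-\sim\nu_w^-$ independently. Then
$$\Pr[B^+\ne B^-\mid w]\le\sum_e2x_{w,e}(1-x_{w,e})\le\Phi(x_w).$$
The two final averages are therefore at total variation distance at most $n\exp(-\lambda h)$. Take $h=\lceil\lambda^{-1}\ln(n/\eta)\rceil$. ∎

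### E. Proof of Lemma 11

We give the heat kernel argument, which we credit to [11]. The matrix $\Pi$ is block diagonal over the components of the graph, so assume the graph is connected and has an edge. Let $\chi_i$ be the signed incidence vector of edge $i$, and let $L=\sum_i\chi_i\chi_i^{\mathsf T}/\rho_i$ be the Laplacian. Then $\Pi_{ij}=\chi_i^{\mathsf T}L^+\chi_j/\sqrt{\rho_i\rho_j}$. It suffices to bound $z^{\mathsf T}|\Pi|z$ for unit vectors $z$ with positive entries.

Define a probability distribution on the vertices by $\mu_v=\frac12\sum_{i\ni v}z_i^2$, and let $D=\mathrm{diag}(\mu)$. The matrix $H_t=\exp(-tD^{-1}L)D^{-1}$ is symmetric and satisfies $H_{2t}=H_tDH_t$. Its column $g_t^v$ is a probability density with respect to $\mu$. This density is positive for $t>0$ and tends to $\mathbf 1$ as $t\to\infty$. Since $\chi_i^{\mathsf T}L^+\chi_j=2\int_0^\infty\chi_i^{\mathsf T}H_{2t}\chi_j\,dt$, we have
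$$z^{\mathsf T}|\Pi|z\le2\sum_v\mu_v\int_0^\infty\Big(\sum_i\frac{z_i\,|\chi_i\cdot g_t^v|}{\sqrt{\rho_i}}\Big)^2dt.$$

For $a,b>0$, the logarithmic mean is at most the arithmetic mean, so $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. By Cauchy–Schwarz, the integrand, with $g=g_t^v$, is at most
$$\Big(\sum_u\mu_ug(u)\Big)\sum_i\frac{(\chi_i\cdot g)(\chi_i\cdot\ln g)}{\rho_i}=-\frac d{dt}\sum_u\mu_u\,g_t^v(u)\ln g_t^v(u).$$
The last sum decreases from $\ln(1/\mu_v)$ to $0$. Hence $z^{\mathsf T}|\Pi|z\le2\sum_v\mu_v\ln(1/\mu_v)\le2\ln N$. ∎

### F. Consequences

Theorem 6 carries over to two related domains.

**Corollary 13.** *(i) Let $f$ be defined on the independent sets of a matroid on $[n]$, and suppose $|f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)|\le1$ whenever $X\cup Y$ is independent. Then $f$ is $O(\log^{10}n)$-close to a modular function.*

*(ii) Let $f$ be defined on the integer bases of an integer polymatroid contained in $[0,R]^n$, for an integer $R\ge1$, and suppose it satisfies (1) up to a unit error. Then $f$ is $O(\log^{10}(nR))$-close to an affine function.*

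*Proof:* (i) Let $A,B,C,D$ be independent sets with $A+B=C+D$. Each of them is the disjoint union of $A\cap B$ and two of the four sets obtained by removing $A\cap B$ from $A\cap C$, $A\cap D$, $B\cap C$, and $B\cap D$. Splitting each set in this way shows that (1) holds with error at most 8.

Add $n$ coloops and truncate to rank $n$. The new bases are the independent sets padded to size $n$ with new elements. Lift $f$ to them and apply Theorem 6. Averaging the approximation over permutations of the new elements gives a modular function of the original elements.

(ii) Replace each coordinate by $R$ elements. The sets whose count vectors are bases of the polymatroid are the bases of a matroid. Lift $f$, apply Theorem 6, and average over permutations within each group. ∎

We also get a counterpart of the $O(\sqrt n)$ reconstruction bounds of [6], [10]. It bounds the number of queries only, and not the time needed to choose them.

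**Corollary 14.** *Every matroid on $[n]$ has a set of at most $n^2$ bases such that, from the values of any approximately modular $f$ on them, one can construct a modular function that is $O(\sqrt n\log^{10}n)$-close to $f$.*

*Proof:* We may assume the rank is positive, so that the constant term of a modular function can be absorbed into its weights. The Kiefer–Wolfowitz theorem [14] gives a distribution on at most $n^2$ bases under which $\max_Bg(B)^2\le nE[g^2]$ for every modular $g$. Output a modular function with the smallest maximum error on these bases. On them, it is within $2M$ of a closest modular function, where $M$ is the distance of $f$ to modularity. It is therefore $(2\sqrt n+1)M$-close to $f$. ∎

Finally, the random bijection in Theorem 9 can be replaced by a single one.

**Corollary 15.** *Any two bases $A,B$ of a matroid on $[n]$ admit a bijection $\pi:A\setminus B\to B\setminus A$ with $\mathrm{cut}_\pi(S)\le O(\log^5n)\,s(S)$ for all $S$.*

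*Proof:* Räcke [18] showed that every connected weighted graph $G$ on at most $n$ vertices has a rooted tree, with the vertices of $G$ as leaves, that has the following property. If the edge above each subtree with leaf set $L$ is given capacity $\mathrm{cut}_G(L)$, then any demands routable in the tree are routable in $G$ with congestion $O(\log^3n)$.

Apply this to each component of $G=G_{AB}$. A component meets $A$ and $B$ equally, so we can match its elements of $A\setminus B$ and $B\setminus A$ bottom-up in its tree. The number of pairs leaving $L$ is $\big||A\cap L|-|B\cap L|\big|\le\mathrm{cut}_G(L)$, so the pairs are routable in the tree. Hence $\mathrm{cut}_\pi(S)\le O(\log^3n)\,\mathrm{cut}_G(S)\le O(\log^3n)\,\alpha s(S)$. ∎

## V. Lower bounds

We first show that Theorem 4 is tight up to a constant factor, and that a dependence on $n$ is needed in Theorems 6 and 7.

**Theorem 16.** *For every $n=q^2$ with $q\geq2$, there is a partition matroid on $n$ elements with an approximately modular function at distance at least $\frac18\lg n$ from modularity. It also has two distributions with the same marginals that cannot be brought within total variation distance $1/2$ by fewer than $\frac18\lg n$ rounds on each.*

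*Proof:* Take $q$ parts of $q$ elements each, so that the bases are the words in $[q]^q$. Let $p_B$ be the vector of letter frequencies of $B$. Define $f(B)=\frac12\mathsf H(p_B)$, where $\mathsf H$ is the entropy in bits.

For bases $A,B$, put $\bar p=(p_A+p_B)/2$. The standard bounds on the entropy of a mixture give
$$\mathsf H(\bar p)-1\le f(A)+f(B)\le\mathsf H(\bar p).$$
An exchange preserves $\bar p$, so $f$ is approximately modular.

Let $\nu^-$ be uniform on the $q$ constant words, and let $\nu^+$ be uniform on the cyclic shifts of $(1,2,\dots,q)$. Both have all marginals equal to $1/q$, so every modular function has the same mean under both. The means of $f$ are $0$ and $\frac12\lg q$. Hence its distance to modularity is at least $\frac14\lg q=\frac18\lg n$.

After $h$ rounds on each side, the means of $f$ differ by at least $\frac12\lg q-h$. Since $0\le f\le\frac12\lg q$, total variation distance at most $1/2$ forces $h\ge\frac14\lg q$. ∎

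Next we show that the factor in Theorem 9 cannot be made constant.

**Theorem 17.** *For infinitely many $n$, there are two bases of a binary matroid on $n$ elements for which the conclusion of Theorem 9 requires $\alpha=\Omega(\sqrt{\log n})$.*

*Proof:* Let the ground set be $\mathbb F_2^{2d+1}$, so that $n=2^{2d+1}$. Represent each point by its evaluation functional on the multilinear polynomials of degree at most $d$. Such a polynomial can be prescribed freely on a Hamming ball of radius $d$ and is determined by these values. So the balls $A$ and $B$ around the all-zeros and all-ones points are bases, and they partition the ground set.

A hyperplane $S$ has $2^{2d}$ points and rank $\sum_{i\le d}\binom{2d}i$. Thus $s(S)=\binom{2d}d=O(n/\sqrt{\log n})$. A uniformly random hyperplane through the origin separates any two distinct points with probability at least $1/2$. For any random bijection from $A$ to $B$, some hyperplane therefore has $E[\mathrm{cut}_\pi(S)]\ge n/4$. ∎

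Theorem 17 limits our method, but it does not give a better lower bound on the distance to modularity. Whether that distance is $O(\log n)$ for all matroids remains open.
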